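# Event Forcing in Factories of Machines and Buffers: A Cut Condition and an Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reniers and Cai showed that a supervisor gains permissiveness when it may force events, and illustrated this on two machines joined by a buffer. We study networks of such components. Each two-state machine has one input and one output, its start can be disabled or forced, and its end can be neither. Every buffer has a route out of the network. Without forcing, the maximally permissive nonblocking supervisor checks one local inequality per buffer. With forcing, we show that in loop-free networks it is described exactly by a cut condition, and hence can be evaluated in polynomial time. With loops and parallel machines, a single enabling decision is EXPTIME-complete. This already holds for a fixed periodic row of $n$ cells of bounded size with one-slot buffers. On these rows the decision unconditionally requires deterministic time exponential in $n$.

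**Index Terms.** Discrete event systems, supervisory control, forcible events, manufacturing systems, lower bounds, eternal domination.

## I. Introduction

A conventional supervisor protects a buffer by reserving space: a machine may start only if a slot is available for the part it will deliver [2]. A supervisor that can force events may overbook. It can let a machine start towards a full buffer, and then force another machine to remove a part before the delivery occurs. In this paper we determine how hard it is to know when overbooking is safe.

In [1], Reniers and Cai develop supervisory control with event forcing. They prove that a maximally permissive nonblocking forcing supervisor exists. For its synthesis on a product automaton with state set $Q$ and alphabet $\Sigma$, they give the bound $O(|Q|^2|\Sigma|)$, the same as for the conventional algorithm. Both of their case studies concern two machines and a buffer, and in both the gain comes from overbooking. For the networks considered here, conventional synthesis does not need the product automaton at all. It is therefore natural to ask whether forcing synthesis can also avoid it. We show that it can if the material flow has no loops. In general, no deterministic method runs in time $|Q|^{o(1)}$.

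In [3], forcing is studied with a single forced event at a time, and in [4] the framework of [1] is extended to partial observation. These works concern existence conditions for general plants. We assume full observation and fix the components.

In [5] and [6], modular supervisory control problems without forcing are shown to be NP-hard and PSPACE-complete, respectively. The automata used there are designed for the reductions. In our setting every component is an idle/busy machine or a buffer, and the problem without forcing has a local solution. The hardness is thus caused by forcing.

In [7] and [8], linear state constraints are enforced by disabling events in vector discrete event systems and Petri nets. The reservation rule is an elementary instance of that approach. Our cut condition is also a system of linear constraints, but enforcing it requires preemption.

In [9], the graph game now called eternal domination is introduced, and in [10] it is extended to digraphs. Virgile [11] proves that deciding the winner from a given position is EXPTIME-complete. We show that forcing supervisors have to play this game. Combined with [11], this already gives hardness for unrestricted networks. To obtain a periodic row of bounded cells, we give a separate hardness proof for digraphs of bounded bandwidth, a restriction that to our knowledge is new. The idea of laying a fixed Turing machine along a strip is used for reconfiguration problems in [12]. Our guards store answers to queries, in the spirit of existential pebble games [13].

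For the factories defined in Section II, the contributions are the following.

1. Nonblocking imposes no restriction beyond the prevention of overflow and underflow (Proposition 1).
2. Without loops, the maximally permissive forcing supervisor is given by a cut condition (Theorem 1).
3. With loops, one decision of this supervisor is EXPTIME-complete. On a fixed family of rows of $n$ bounded cells it can be made in time $2^{O(n)}$, but not in deterministic time $O(2^{\varepsilon n})$, for some $\varepsilon>0$ (Theorem 2).

*Structure of the paper.* Section II introduces the model and the problem. Section III describes the supervisor in terms of safe states. Section IV treats loop-free factories. Section V relates loops to eternal domination, and Section VI proves the lower bound. Section VII contains a case study, and Section VIII concludes.

## II. Factories and Forcing Supervisory Control

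We first recall the notion introduced in [1]. Let $P$ be a plant with uncontrollable events $\Sigma_u$ and forcible events $\Sigma_f$. An overline denotes prefix closure.

**Definition 1 (Forcibly-controllable language [1]).** A language $K\subseteq L_m(P)$ is *forcibly-controllable* if every $s\in\overline K$ satisfies at least one of the following.

- (C1) If $u\in\Sigma_u$ and $su\in L(P)$, then $su\in\overline K$.
- (C2) $sf\in\overline K$ for some $f\in\Sigma_f$, and $s\sigma\notin\overline K$ for all $\sigma\notin\Sigma_f$.

Every specification $F\subseteq L_m(P)$ has a largest forcibly-controllable sublanguage $F_{\sup}$. If it is nonempty, then $\overline{F_{\sup}}$ is the closed-loop behavior under the maximally permissive nonblocking forcing supervisor [1, Sections III and IV].

**Definition 2 (Factory).** A *factory* is a finite directed multigraph without self-loops. Its vertices are a set $B$ of *buffers*, each with an integer capacity $c(b)\ge1$, and a *store* $o$. Its edges form the set $M$ of *machines*, and machine $m$ leads from $\mathrm{in}(m)$ to $\mathrm{out}(m)$. Every buffer is required to have a directed path to $o$.

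The store supplies and accepts parts without limit. A machine is a *loader* if its input is $o$, and an *unloader* if its output is $o$. A *loop* is a directed cycle that avoids $o$.

Each machine is the two-state automaton of [1, Section VI]. The event $\mathit{start}_m$ takes it from idle to busy and removes a part from $\mathrm{in}(m)$. The event $\mathit{end}_m$ makes it idle again and adds a part to $\mathrm{out}(m)$. Starts are controllable and forcible. Ends are uncontrollable and not forcible.

The plant is the product of the machines, with all machines idle in the initial and only marked state. Buffers are initially empty. The specification $F$ consists of the marked strings along which no buffer underflows or overflows, and after which all buffers are empty.

A *state* is a pair $q=(x,A)$, where $0\le x(b)\le c(b)$ is the content of buffer $b$ and $A\subseteq M$ is the set of busy machines. It holds $|A|+\sum_b x(b)$ *parts*. The state without parts is $q_0$. We write $q\sigma$ for the successor of $q$ under $\sigma$. It is undefined if $\sigma$ is not eligible in the plant or would cause underflow or overflow. A statement $q\sigma\in S$ includes that $q\sigma$ is defined.

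The *load* and the *excess* of a buffer are
$$
\ell_q(b)=x(b)+|\{m\in A\mid \mathrm{out}(m)=b\}|,\qquad e_q(b)=\ell_q(b)-c(b).
$$
Ends do not change loads. The event $\mathit{start}_m$ moves one unit of load from $\mathrm{in}(m)$ to $\mathrm{out}(m)$.

**Fact 1 (Conventional supervisor).** If no event is forcible, the maximally permissive nonblocking supervisor allows exactly the runs on which no buffer has positive excess.

*Proof.* If $e_q(b)>0$, ending the busy machines into $b$ causes an overflow. If no excess is positive, all ends are defined and preserve this property. After all machines have ended, a part closest to the store can be removed along a shortest path, whose other buffers are empty. Repeating this leads to $q_0$. ∎

Thus the conventional supervisor decides about $\mathit{start}_m$ by inspecting the two buffers of $m$ and their machines. We study the same decision with forcing.

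**Problem 1 (Enabling problem).** Given a factory, a string $s\in\overline{F_{\sup}}$ and a machine $m$, decide whether $s\,\mathit{start}_m\in\overline{F_{\sup}}$.

## III. Safe States

**Definition 3 (Safe state).** A set $S$ of states is *invariant* if every $q=(x,A)\in S$ satisfies at least one of the following.

- (I1) $q\,\mathit{end}_m\in S$ for all $m\in A$.
- (I2) $q\,\mathit{start}_m\in S$ for some $m\in M$.

The union $W$ of all invariant sets is invariant, and its elements are called *safe*. A safe state is *nonforcing* if it satisfies (I1) with $S=W$, and *forcing* otherwise.

The states without positive excess, including $q_0$, form a set in which (I1) always holds. They are therefore safe and nonforcing.

Write $(x,A)\le(x',A')$ if $x\le x'$ pointwise and $A\subseteq A'$.

**Lemma 1 (Monotonicity).**

1. If $q\le q'$ and $q'$ is safe, then $q$ is safe.
2. If $q$ is forcing, then $q\,\mathit{start}_m$ is safe for some machine $m$ that is not a loader.

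*Proof.* Let $S$ be the set of states that lie below some safe state. For $q=(x,A)\in S$, choose a safe state $q'=(x',A')\ge q$ with $|A'|$ as large as possible.

*Case 1: $q'$ is nonforcing.* For each $m\in A$, the state $q'\mathit{end}_m$ is safe. Hence $q\,\mathit{end}_m$ is defined and lies below it. So $q$ satisfies (I1) for $S$.

*Case 2: $q'$ is forcing.* Then $q'\mathit{start}_m$ is safe for some $m$. By the choice of $q'$, we have $q\not\le q'\mathit{start}_m$. The only coordinate that this start can decrease is the content of its input. So $m$ is not a loader, and $x(\mathrm{in}(m))=x'(\mathrm{in}(m))\ge1$. Also $m\notin A$. Hence $q\,\mathit{start}_m$ is defined and lies below $q'\mathit{start}_m$, and $q$ satisfies (I2) for $S$.

Thus $S$ is invariant and $S=W$. If $q$ is forcing, Case 1 cannot occur, which proves the second statement. ∎

Call a transition from $q$ to $q\sigma$ *allowed* if both states are safe and, in addition, $\sigma$ is a start or $q$ is nonforcing. A string is allowed if its run from $q_0$ consists of allowed transitions.

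**Proposition 1.** In every factory, $\overline{F_{\sup}}$ is the set of allowed strings.

*Proof.* Let $K\subseteq F$ be forcibly-controllable. By (C1) and (C2), the states reached by strings of $\overline K$ form an invariant set, so they are safe. If $s\,\mathit{end}_m\in\overline K$, then (C2) fails at $s$. Hence (C1) holds, and $s$ reaches a nonforcing state. So all strings of $\overline K$ are allowed.

For the converse, we claim that $q_0$ can be reached from every safe state by allowed transitions. Given the claim, let $K\subseteq F$ consist of the allowed strings that reach $q_0$. Then $\overline K$ is the set of all allowed strings. Condition (C1) holds at nonforcing states and (C2) at forcing states, so $K\subseteq F_{\sup}$.

To prove the claim, let $q\ne q_0$ be safe. Let $R$ be the set of states reachable from $q$ by allowed transitions other than starts of loaders. It suffices to find a state in $R$ with fewer parts than $q$. Suppose there is none.

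Each start increases the number of busy machines. By Lemma 1(2), every state of $R$ therefore leads, by starts only, to a nonforcing state of $R$. Consequently, a machine that is busy somewhere in $R$ can be ended within $R$. In particular, no unloader is busy anywhere in $R$.

Let $U$ be the set of buffers that have positive load somewhere in $R$. It is nonempty, since $q$ holds a part. The store is reachable from $U$, so some machine $m$ has $\mathrm{in}(m)\in U$ and $\mathrm{out}(m)\notin U$. This machine is idle throughout $R$. If its output is a buffer, that buffer has load zero throughout $R$.

For $r\in R$, let $r'$ be $r$ with an additional part in machine $m$, and let $r''=r'\mathit{end}_m$. A transition between states of $R$ involves neither $m$ nor its output buffer, if it has one. So it can be performed unchanged in the presence of the additional part. It follows that $\{r',r''\mid r\in R\}$ is invariant: (I1) holds if $r$ is nonforcing, and otherwise (I2) holds by Lemma 1(2). Hence every $r'$ is safe.

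Since $\mathrm{in}(m)\in U$ and busy machines can be ended, the buffer $\mathrm{in}(m)$ is nonempty in some $r\in R$. Then $r\,\mathit{start}_m\le r'$ is safe by Lemma 1(1), and so it belongs to $R$. This contradicts the fact that $m$ is idle throughout $R$. ∎

In words, the supervisor enables a start exactly when the resulting state is safe.

## IV. Factories without Loops

For $X\subseteq B$, let $M(X)$ be the set of machines whose input or output lies in $X$. Let $d(X)$ be the number of machines that *leave* $X$, that is, have their input in $X$ and their output outside $X$. We write $x(X)$, $c(X)$ and $e_q(X)$ for sums over $X$.

**Theorem 1 (Cut condition).** In every factory, a state $q=(x,A)$ is safe if
$$
x(X)+|A\cap M(X)|\le c(X)+d(X)\qquad\text{for all }X\subseteq B. \tag{1}
$$
In a loop-free factory the converse also holds, and Problem 1 is solvable by one maximum-flow computation.

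*Proof.* Let $i_q(X)$ be the number of idle machines that leave $X$. Then (1) is equivalent to
$$
e_q(X)\le i_q(X)\qquad\text{for all }X\subseteq B. \tag{2}
$$
Call a set $\Phi$ of idle machines, none of them a loader, a *plan* if every buffer $b$ satisfies
$$
|\{m\in\Phi\mid\mathrm{in}(m)=b\}|-|\{m\in\Phi\mid\mathrm{out}(m)=b\}|\ \ge\ e_q(b). \tag{3}
$$

We first show that a plan exists iff (2) holds, by the usual supply-demand argument [14]. Summing (3) over $X$ gives (2). Conversely, form a flow network with a new source and with sink $o$. It has the following arcs:

- an arc of capacity one for each idle machine that is not a loader;
- an arc of capacity $e_q(b)$ from the source to each $b$ with positive excess;
- an arc of capacity $-e_q(b)$ to $o$ from each $b$ with negative excess.

Let $E^+$ be the sum of the positive excesses. The cut formed by the source and $X$ has capacity $E^+-e_q(X)+i_q(X)$. So (2) holds iff there is an integral flow of value $E^+$. The machines used by such a flow form a plan.

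*(Sufficiency)* We show that the states having a plan form an invariant set. Let $\Phi$ be a plan for $q$. If the ends of all busy machines are defined, then $\Phi$ remains a plan after each of them, and (I1) holds.

Otherwise some full buffer $b$ has a busy machine leading into it, so $e_q(b)\ge1$. By (3), some $m\in\Phi$ has input $b$. This machine can be started, and $\Phi\setminus\{m\}$ is a plan for $q\,\mathit{start}_m$. So (I2) holds.

*(Necessity)* Suppose that the factory is loop-free and that a safe state violates (1) for a set $X$. No start decreases the left side of (1), and ending a machine with output in $X$ leaves it unchanged. Moreover, a violating state has $e_q(X)>0$, so some machine with output in $X$ is busy.

If the state is nonforcing, end such a machine. If it is forcing, use the start given by Lemma 1(2). In both cases the next state is safe and violates (1) for $X$. We obtain an infinite run in which no loader is started. This is impossible: no part enters the factory, each event advances a part, and without loops a part can advance only finitely often.

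The statement about Problem 1 now follows from Proposition 1. ∎

## V. Loops and Eternal Domination

Let $G=(V,E)$ be a digraph without self-loops, and let a set $D\subseteq V$ carry one guard on each of its vertices. An attacker repeatedly names an unguarded vertex. The defender must move one guard to it along an arc.

**Definition 4 (Eternal dominating set [9], [10]).** A family $\mathcal D$ of subsets of $V$ is *defensible* if, for all $D\in\mathcal D$ and $v\notin D$, there is an arc $(u,v)$ with $u\in D$ and $D-u+v\in\mathcal D$. A set is *eternal dominating* if it belongs to a defensible family.

We associate with $G$ a factory $\mathcal N(G)$ with one-slot buffers. For each vertex $v$ it has

- two buffers $v^-$ and $v^+$,
- two loaders into $v^-$,
- two machines from $v^-$ to $v^+$, and
- one unloader from $v^+$.

For each arc $(u,v)$ it has two machines from $v^+$ to $u^-$. Parts thus travel in the direction opposite to the guards.

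Call a state *clear* if all buffers are empty and all unloaders are busy. A clear state *represents* $D$ if no excess is negative and
$$
e_q(v^-)+e_q(v^+)=\begin{cases}0&\text{if }v\in D,\\ 1&\text{if }v\notin D.\end{cases}
$$

**Proposition 2.** A state that represents $D$ is safe iff $D$ is eternal dominating.

*Proof. (Sufficiency)* Put $e_q^+=\max(e_q,0)$. Let $S$ be the set of all states $q$ for which some eternal dominating set $D$ has the following property: $e_q^+(v^-)+e_q^+(v^+)$ is $0$ for $v\in D$ and at most $1$ for $v\notin D$. We show that $S$ is invariant.

If the ends of all busy machines are defined at $q\in S$, then (I1) holds, because ends preserve loads. Otherwise some full buffer has positive excess. It is $v^-$ or $v^+$ for some $v\notin D$. Its excess is $1$, and the other buffer of $v$ has excess at most $0$.

*Case 1: the buffer is $v^-$.* The load of $v^+$ is at most one, so one of the two machines from $v^-$ to $v^+$ is idle. Starting it gives a state of $S$, with the same set $D$.

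*Case 2: the buffer is $v^+$.* Choose an arc $(u,v)$ such that $u\in D$ and $D-u+v$ is eternal dominating. The load of $u^-$ is at most one, so one of the two machines from $v^+$ to $u^-$ is idle. Starting it gives a state of $S$, with the set $D-u+v$.

*(Necessity)* We first describe an operation called a *push*. Let $q$ be safe and clear, and let $e_q(b)\ge1$. Only loaders can be started at $q$, so $q$ is nonforcing by Lemma 1(2). At least two machines into $b$ are busy. End one of them. The resulting state is safe, and it is forcing because the end of the other would overflow $b$.

By Lemma 1(2), some machine other than a loader can now be started safely. Its input is $b$, the only nonempty buffer. It is not an unloader, since all unloaders are busy. We arrive at a safe clear state in which one unit of load has moved from $b$ along a machine to another buffer.

Now let $\mathcal D$ be the family of sets represented by safe states. Take a safe state that represents $D$, and let $v\notin D$. If the excess of $v$ is at $v^-$, a push moves it to $v^+$. A push at $v^+$ then moves it to $u^-$ for some arc $(u,v)$.

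Suppose $u\notin D$. Then the two buffers of $u$ now have nonnegative excesses with sum $2$. Pushing at $u^-$ until its excess is zero gives a clear state in which $u^+$ has load three. This is impossible, since only two machines lead into $u^+$.

Hence $u\in D$, and the safe state reached represents $D-u+v$. So $\mathcal D$ is defensible. ∎

## VI. An Exponential Lower Bound for a Row of Cells

The attacker in eternal domination may attack anywhere and in any order. To make guards carry out a computation nevertheless, we use an intermediate game. Its essential feature is that an update of a register reads all neighbors of that register, but not the register itself.

**Definition 5 (Register system).** A *register system* consists of

- a finite set $J$ of registers, with a symmetric irreflexive neighbor relation;
- a finite alphabet $\Gamma$ containing a letter $\dagger$;
- for each $j\in J$, a set $R_j$ of *queries* of $j$, called *rules*.

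A query of $j$ is a triple $r=(\alpha,\gamma_0,\gamma_1)$, where $\alpha$ assigns a letter to every neighbor of $j$ and $\gamma_0,\gamma_1\in\Gamma$. A rule is *applicable* to a valuation $w:J\to\Gamma$ if $w$ agrees with $\alpha$.

A set of valuations is *closed* if no member contains $\dagger$ and, for every member $w$, every $j$ and every applicable rule of $j$, the set contains $w[j:=\gamma_t]$ for some $t\in\{0,1\}$. A valuation is *secure* if it belongs to a closed set.

We turn a register system into a digraph $G$. Each register $j$ contributes the following vertices.

- Three *rest vertices* $h_j$, $p_j$ and $p'_j$.
- For every query $r=(\alpha,\gamma_0,\gamma_1)$ of $j$, whether or not it is a rule, a *group* of three *answer vertices* $(j,r,0)$, $(j,r,1)$ and $(j,r,\bot)$. For $t\in\{0,1\}$, the vertex $(j,r,t)$ *shows* $\gamma_t$. No other vertex shows a letter.
- For every rule $r\in R_j$, an *alarm* $z(j,r)$.

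The alarm $z(j,r)$ *involves* $j$ and the neighbors of $j$. Its *blind spots* are $(j,r,\bot)$ and, for each neighbor $i$, the answer vertices of $i$ that show $\alpha(i)$. Informally, $\bot$ is a refusal to answer, and the alarm punishes the refusal of an applicable rule.

Let $T_j$ be the set of answer vertices of $j$. Let $H_j$ consist of $h_j$, the vertices of $T_j$, and all alarms that involve $j$. The arcs, always between distinct vertices, are the following.

- (A1) Into $h_j$: from every vertex of $H_j$ that does not show $\dagger$.
- (A2) Into $p_j$ and into $p'_j$: from every vertex of $T_j$.
- (A3) Into a vertex of $T_j$: from every vertex of $H_j\cup\{p_j,p'_j\}$ outside its group.
- (A4) Into an alarm $z$: from every vertex of $H_i$, for each $i$ involved in $z$, except the blind spots of $z$.

A *standard set* for $w$ consists, for each $j$, of $p_j$, $p'_j$ and one vertex of $T_j$ that shows $w(j)$.

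**Proposition 3.** A standard set for $w$ is eternal dominating iff $w$ is secure.

*Proof. (Necessity)* We show that the valuations having an eternal dominating standard set form a closed set. Start from such a standard set for $w$, and let the defender always move to an eternal dominating set. As long as no alarm has been attacked, the rest and answer vertices of $j$ can be defended only by the three guards of $j$.

Attack $h_j$. By (A1), the guard in $T_j$ must move, and $w(j)\ne\dagger$.

Let $r\in R_j$ be applicable, and attack the three vertices of its group in turn. There are no arcs within the group, so all three guards of $j$ end up in it. Next attack $p_j$ and $p'_j$. By (A2), two guards leave the group and one remains, say on $(j,r,t)$.

If $t=\bot$, then for every $i$ involved in $z(j,r)$ the only guard in $H_i$ is on a blind spot. By (A4), an attack on this alarm could not be answered. Hence $t\in\{0,1\}$, and the guards form an eternal dominating standard set for $w[j:=\gamma_t]$.

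*(Sufficiency)* Consider placements of $3|J|$ guards on distinct vertices, in which each register $j$ has one *holder* in $H_j$ and two *helpers* in $T_j\cup\{p_j,p'_j\}$. Call such a placement *good* if both of the following hold.

- (G1) There is a secure valuation $w$ such that, whenever the holder of $j$ is on a vertex that shows a letter, this letter is $w(j)$.
- (G2) For every alarm $z$, the holder of some register involved in $z$ is not on a blind spot of $z$.

A standard set for a secure valuation is good, with the helpers on $p_j$ and $p'_j$, because no holder is on a $\bot$-vertex. We show that every attack on a good placement can be answered so that the placement remains good.

*Case 1: attack on $h_j$.* The holder of $j$ moves. The arc exists by (G1) and (A1).

*Case 2: attack on an alarm.* The holder provided by (G2) moves, using (A4).

In both cases the new position shows no letter and is not a blind spot of any alarm. So (G1) and (G2) persist.

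*Case 3: attack on $p_j$ or $p'_j$.* Since the attacked vertex is unguarded, some helper of $j$ is in $T_j$. It moves, and no holder changes.

*Case 4: attack on a vertex in the group of a query $r=(\alpha,\gamma_0,\gamma_1)$ of $j$.* If a helper of $j$ is outside the group, it moves, and no holder changes. Otherwise the helpers occupy the two other vertices of the group, and the holder moves by (A3). The three guards of $j$ now fill the group, so we may choose anew which of them is the holder.

Suppose first that $r\in R_j$ and that the holder of each neighbor $i$ is on a vertex showing $\alpha(i)$. By (G1), the rule is applicable to $w$. Choose $t$ such that $w[j:=\gamma_t]$ is secure, and let the guard on $(j,r,t)$ be the holder. Then (G1) holds for the new valuation. By symmetry of the neighbor relation, every alarm involving $j$ has the form $z(i,r')$, where $i$ is $j$ or a neighbor of $j$. The holder of $i$ is on a vertex showing a letter, hence not on $(i,r',\bot)$. So (G2) holds.

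Otherwise, let the guard on $(j,r,\bot)$ be the holder. Condition (G1) persists. This vertex can be a blind spot only of $z(j,r)$. Either that alarm does not exist, or the holder of some neighbor is off its blind spots. So (G2) persists as well. ∎

We next encode a computation in a register system. Let $\mathrm E=\mathrm{DTIME}(2^{O(k)})$, where $k$ is the input length. We use the theorem of Chandra, Kozen and Stockmeyer that $\mathrm E$ is the class of languages accepted by alternating Turing machines in space $O(k)$ [15].

**Lemma 2.** Let $L\in\mathrm E$. There are register systems $\mathcal R_N$, $N\ge3$, over one fixed alphabet, with the following properties.

1. The registers are $\mathit{cur}_i$ and $\mathit{new}_i$ for $1\le i\le N$. The neighboring pairs are $\{\mathit{cur}_i,\mathit{new}_{i'}\}$ with $|i-i'|\le1$. The rules at positions $1<i<N$ depend on neither $i$ nor $N$, and those at the two ends do not depend on $N$.
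2. From an input of length $k$ one can compute, in polynomial time, an even number $N=O(k)$ depending only on $k$, and two valuations $w^\circ$ and $w$ of $\mathcal R_N$ that differ in exactly one register. The valuation $w^\circ$ is secure, and $w$ is secure iff the input is not in $L$.

*Proof.* Take a one-tape alternating machine that accepts $L$ in linear space. Choose $N$ so that its head stays in positions $2,\dots,N-1$.

We use the following normal form. An *action* $(p',a',d)$ specifies a new control state, a symbol to be written, and a direction $d=\pm1$. For each control state $p$ and symbol $a$ there is a set $\Delta(p,a)$ of pairs of actions, which is empty for the accepting state. An existential choice of an action $\tau$ is a pair $(\tau,\tau)$, and a binary universal choice is a single pair. The accepting configurations form the least set that contains all configurations in the accepting state, and every configuration for which both actions of some pair lead into the set.

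Let $\Gamma$ consist of the tape symbols, the *head letters* $(p,a)$, the actions, and $\dagger$. We define *moves* on words $u\in\Gamma^N$. A move at a position $1<i<N$ has two outcomes, one of which replaces $u_i$.

- (T1) Let $u_i=(p,a)$, and let both adjacent letters be tape symbols. Each pair in $\Delta(p,a)$ gives a move with these two actions as outcomes. If $p$ is accepting, there is a move with both outcomes $\dagger$.
- (T2) If $u_i$ is a tape symbol $a$ and $u_{i-d}=(p',a',d)$, there is a move with both outcomes $(p',a)$.
- (T3) If $u_i=(p',a',d)$ and $u_{i+d}$ is a head letter, there is a move with both outcomes $a'$.

Let $u^*$ encode the initial configuration. One step of the machine corresponds to the moves (T1), (T2), (T3) in this order, and choices occur only in (T1). In every word derivable from $u^*$, moves are available at no more than one position.

Let $\mathcal U$ be the largest set of derivable words without $\dagger$ in which every available move has an outcome that stays in $\mathcal U$. By the definition of acceptance, $u^*\in\mathcal U$ iff the input is not in $L$.

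The rules of $\mathit{cur}_i$ copy $\mathit{new}_i$: they are all triples $(\alpha,\alpha(\mathit{new}_i),\alpha(\mathit{new}_i))$. For $1<i<N$, the register $\mathit{new}_i$ has the rule $(\alpha,\gamma_0,\gamma_1)$ whenever the letters $\alpha(\mathit{cur}_{i-1}),\alpha(\mathit{cur}_i),\alpha(\mathit{cur}_{i+1})$ admit a move with outcomes $\gamma_0,\gamma_1$. There are no other rules.

Write a valuation as a pair of words, with the $\mathit{cur}$ word first. Let $u^\circ$ be $u^*$ with the head letter replaced by its tape symbol, and put
$$
w^\circ=(u^\circ,u^\circ),\qquad w=(u^\circ,u^*).
$$
No move is available in $u^\circ$, so $\{w^\circ\}$ is closed.

Suppose that $w$ is secure. A copy rule shows that $(u^*,u^*)$ is secure. If $(u,u)$ is secure and a move is available at position $i$, apply the corresponding rule of $\mathit{new}_i$ and then the copy rule of $\mathit{cur}_i$. This shows that $(u',u')$ is secure for one of the two resulting words $u'$. Hence the derivable words $u$ with $(u,u)$ secure lie in $\mathcal U$, and $u^*\in\mathcal U$.

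Conversely, suppose that $u^*\in\mathcal U$. Consider the set consisting of $w$ and all pairs $(u,u')\in\mathcal U\times\mathcal U$ in which $u'$ equals $u$ or results from $u$ by one move. A copy rule either changes nothing or makes the first word equal to the second. No rule of a register $\mathit{new}_i$ applies to $w$. Such a rule applies to $(u,u')$ only at the unique position where $u$ has a move, and $u'$ agrees with $u$ elsewhere. So one of its outcomes gives another pair of the stated kind. The set is closed, and $w$ is secure. ∎

We can now prove the main result.

**Theorem 2 (Lower bound).** There are constants $\kappa$ and $\varepsilon>0$, and factories $\mathcal N_n$, $n\ge2$, with one-slot buffers, such that the following hold.

1. The buffers of $\mathcal N_n$ form a row of $n$ cells. Each cell has at most $\kappa$ buffers and meets at most $\kappa$ machines. A machine between two buffers stays within a cell or joins adjacent cells. Cells $2,\dots,n-1$ are identical, and so are the connections between them.
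2. Problem 1 is EXPTIME-complete. It remains so for the factories $\mathcal N_n$ and strings $s$ of length $O(n)$.
3. On these instances, Problem 1 is solvable in time $2^{O(n)}$, but no deterministic Turing machine solves it in time $O(2^{\varepsilon n})$.

*Proof. (Upper bounds)* A factory has $2^{|M|}\prod_b(c(b)+1)$ states. The set $W$ is obtained by repeatedly deleting states that satisfy neither (I1) nor (I2) for the current set. This takes time polynomial in the number of states. By Proposition 1, it solves Problem 1 in exponential time, and in time $2^{O(n)}$ for factories as in statement 1.

*(Layout)* Fix a language $L\in\mathrm E$ that is EXPTIME-hard and is not decidable in time $O(2^k)$. One may take the tagged union of a padded EXPTIME-complete language and a language supplied by the time hierarchy theorem [16]. Let $G_n=(V,E)$ be the digraph of the register system $\mathcal R_{2n}$ from Lemma 2, and put $\mathcal N_n=\mathcal N(G_n)$.

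Each register contributes a bounded number of vertices. Every arc lies within some set $H_j\cup\{p_j,p'_j\}$, so it joins vertices whose positions differ by at most two. Let cell $i$ contain the buffers that belong to positions $2i-1$ and $2i$. Statement 1 follows from Lemma 2(1).

*(Reaching the required states)* For $D\subseteq V$, let $q(D)$ be the state with empty buffers in which the following machines are busy:

- all unloaders;
- for every $v$, the first loader into $v^-$ and the first machine from $v^-$ to $v^+$;
- for every $v\notin D$, also the second loader into $v^-$.

This state represents $D$, and $D\subseteq D'$ implies $q(D')\le q(D)$.

The state $q(V)$ is reached from $q_0$ as follows. For each $v$, bring one part into its unloader, then one into the first machine from $v^-$ to $v^+$, and then one into the first loader. No excess is ever positive, so this string is allowed.

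From $q(V)$ we reach $q(D)$ by starting second loaders. If $q(D)$ is safe, these starts are allowed by Lemma 1(1). Thus every safe state $q(D)$ is reached by an explicit string $s(D)\in\overline{F_{\sup}}$ of length $O(n)$.

*(Reduction)* Given an input of length $k$, compute $N=2n$, $w^\circ$ and $w$ by Lemma 2. Choose standard sets $D^\circ$ and $D$ for these valuations that agree outside the one register where they differ. Let $v$ be the unique vertex of $D^\circ\setminus D$.

By Propositions 2 and 3, the state $q(D^\circ)$ is safe. Since $D^\circ\subseteq D+v$, the state $q(D+v)$ is safe too. So $s=s(D+v)$ belongs to $\overline{F_{\sup}}$.

Let $m$ be the second loader into $v^-$. Starting it after $s$ leads to $q(D)$. By Propositions 1–3 and Lemma 2,
$$
\begin{aligned}
s\,\mathit{start}_m\in\overline{F_{\sup}}
&\iff q(D)\text{ is safe}\\
&\iff D\text{ is eternal dominating}\\
&\iff w\text{ is secure}\\
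&\iff \text{the input is not in }L .
\end{aligned}
$$
The reduction takes polynomial time and EXPTIME is closed under complement, which proves statement 2.

Finally, $n\le Ck$ for a constant $C$. With $\varepsilon=1/(2C)$, an algorithm running in time $O(2^{\varepsilon n})$ would decide $L$ in time $O(2^k)$. This proves statement 3. ∎

The product automaton of $\mathcal N_n$ has $|Q|=2^{O(n)}$ states. Statement 3 therefore excludes time $O(|Q|^{\delta})$ for some $\delta>0$, even for a single decision. Synthesis on the full product can thus be improved at most polynomially on these factories. With a smaller constant, the same holds in every machine model polynomially related to Turing machines.

The next result shows that unlimited off-line computation is unlikely to yield a compact supervisor.

**Corollary 1.** Unless $\mathrm{EXPTIME}\subseteq\mathrm{P/poly}$, the enabling conditions of the maximally permissive forcing supervisors of $\mathcal N_n$ cannot all be computed from the state by Boolean circuits of size polynomial in $n$. This holds even if the circuits need only be correct on states reachable in closed loop.

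*Proof.* In the reduction, the factory depends only on the input length, and the queried state is reachable in closed loop. Combining the reduction with the $O(n)$ circuits for the start events would give polynomial-size circuits for $L$. ∎

**Remark 1.** The supervisor of [1] offers all suitable forcible events, whereas an implementation selects one of them. This freedom is not the source of the hardness. Every state visited by the string $s$ above either has no positive excess or is safe and clear. All these states are nonforcing. An implementation that only narrows the choice at forcing states must therefore make the same decision after $s$.

**Remark 2.** Proposition 3 and Lemma 2 also show that recognizing eternal dominating sets is EXPTIME-complete on digraphs of bounded bandwidth, and hence of bounded degree and pathwidth.

## VII. Case Study: Manufacturing Line and Rework Loop

Consider machines $M_0,\dots,M_n$ in line, with a one-slot buffer $b_i$ between $M_{i-1}$ and $M_i$. Nonadjacent intervals of buffers share no machine, so it suffices to check (1) on intervals. A state is therefore safe iff, for all $i<j$, the stretch
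$$
M_i,\ b_{i+1},\ M_{i+1},\ \dots,\ b_j,\ M_j
$$
holds at most $j-i+1$ parts.

For $n=1$ this excludes only the state in which both machines are busy and the buffer is full. The remaining seven states are those found in [1, Section VI] when the start of the second machine is forcible. The conventional supervisor has six states.

For larger $n$ the rule is not local. Let all buffers be full and let $M_0,\dots,M_{n-1}$ be idle. Then $M_0$ may start iff $M_n$ is idle, because its start sets off forced starts along the entire line.

Nevertheless, forcing does not increase the number of parts that a loop-free factory can hold. For $X=B$, condition (1) bounds this number by the total buffer capacity plus the number of unloaders. A state without positive excess already attains that bound.

Loops change this. Take two one-slot buffers with $k$ parallel machines in each direction between them, one loader and one unloader. By Fact 1, the conventional supervisor admits at most three parts. With forcing, the states with at most $k$ parts form an invariant set. If both buffers are empty, all ends are defined. If a buffer is full, at most $k-1$ machines are busy, so a machine leaving that buffer can be started. The forcing supervisor can thus keep $k$ parts in circulation with only two buffer slots.

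## VIII. Conclusions

We have determined the computational cost of maximally permissive event forcing in networks of idle/busy machines and buffers. Without loops, the local inequalities of the conventional supervisor become a cut condition that can be checked in polynomial time. With loops, one enabling decision requires exponential deterministic time, even in a periodic row of bounded cells. The cut condition remains a sufficient test for safety in every factory.

Three questions remain open. Our cell is large and uses parallel machines, and we do not know the smallest cell for which the problem is hard. We also do not know the complexity when all loops pass through a bounded number of buffers. Finally, we have not treated the breakdowns and repair priorities of the second case study of [1].
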